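# Minimax regret of exponential families revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rissanen's formula for the minimax regret is proved for every regular exponential family on its whole parameter space: the Shtarkov sum of block length $n$, divided by $(n/2\pi)^{d/2}$, tends to the Jeffreys integral, finite or not. The same holds conditionally on start-up data whose mean is interior to the convex support. For regular families with finite Jeffreys integral, the Clarke–Barron formula for the redundancy follows. Regularity cannot be weakened to steepness. Two further bounds need no regularity. A finite Shtarkov sum is always $O(n^d)$. The maximized likelihood ratio with its $k$ largest factors removed has expectation $O(n^d)$, uniformly over all $d$-dimensional families, if $k>d/2$; for $k\le d/2$ this expectation can be infinite. The main tool is one Poisson process that represents all members of the family simultaneously.

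*Key words and phrases.* Convex core, exponential family, Jeffreys prior, method of types, minimax regret, Shtarkov sum.

## 1. Introduction

Let $\mu$ be a finite Borel measure on $\mathbb R^d$, $d\ge1$, that is not concentrated on a hyperplane. The exponential family $\mathcal E$ based on $\mu$ consists of the probability measures (pm's) $Q_\vartheta$ with $\mu$-densities

$$q_\vartheta(x)=e^{\langle\vartheta,x\rangle-\Lambda(\vartheta)},\qquad \Lambda(\vartheta)=\ln\int e^{\langle\vartheta,x\rangle}\mu(dx),\qquad \vartheta\in\Theta=\{\Lambda<\infty\}.$$

It is *regular* if $\Theta$ is open. Families on other sample spaces reduce to this setting through a minimal sufficient statistic. We write $I(\vartheta)$ for the Hessian of $\Lambda$, $\Lambda^*$ for its convex conjugate, and $M$ for the interior of the convex support $cs(\mu)$.

**1.1. Shtarkov sums and Jeffreys integrals.** The *Shtarkov sum* and the *Jeffreys integral* are

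$$S_n=\int\sup_{\vartheta\in\Theta}\prod_{i=1}^nq_\vartheta(x_i)\,d\mu^n,\qquad J=\int_{\operatorname{int}\Theta}\sqrt{\det I(\vartheta)}\,d\vartheta .$$

The number $\ln S_n$ is the minimax regret of coding $n$ symbols relative to $\mathcal E$ [22]. When the parameter is confined to a compact convex body inside $\operatorname{int}\Theta$, it obeys Rissanen's formula

$$\ln S_n=\frac d2\ln\frac n{2\pi}+\ln J+o(1).\tag{1}$$

Without compactness, one has to control the samples whose maximum-likelihood (ML) estimate is near the boundary or does not exist. It is then not even clear that $J<\infty$ implies $S_n<\infty$.

For many classical families both quantities are infinite, and one conditions on start-up data. If there are $m$ start-up observations with mean $a$, their likelihood is $w(\vartheta)=q_\vartheta(a)^m$. Put

$$S_n(w)=\int\sup_{\vartheta\in\Theta}w(\vartheta)\prod_{i=1}^nq_\vartheta(x_i)\,d\mu^n,\qquad J(w)=\int_{\operatorname{int}\Theta} w(\vartheta)\sqrt{\det I(\vartheta)}\,d\vartheta .$$

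Then $\ln S_n(w)$ is the conditional minimax regret, and $J(w)$ normalizes Jeffreys' posterior. The choice $m=0$ gives back $S_n$ and $J$.

**Theorem 1.** *Let $\mathcal E$ be regular, $a\in M$, and $m\ge0$ real. Then*

$$S_n(w)\le\binom{d+m/n}{d}\sqrt{(d+1)!}\;n^{d/2}J(w),\qquad n\ge1,\tag{2}$$

*and, whether $J(w)$ is finite or not,*

$$\lim_{n\to\infty}(2\pi/n)^{d/2}S_n(w)=J(w).\tag{3}$$

Here $\binom{d+\gamma}d=\Gamma(d+1+\gamma)/(d!\,\Gamma(1+\gamma))$.

*Remark 1.* A regular family has finite $S_n$ exactly when its convex core is a polytope (Corollary 1). This class contains all log-linear models on finite alphabets, for which (1) therefore holds (Example 1). For families with unbounded support, such as the Poisson family, it is the case $m>0$ that gives finite values. Example 2 is a steep family with $J<\infty$ and $S_1=\infty$, so regularity cannot be relaxed to steepness.

The other two main results assume no regularity. For $\emptyset\ne\Xi\subseteq\Theta$, let $S_n^\Xi$ be the Shtarkov sum with the supremum restricted to $\Xi$.

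**Theorem 2.** *For every exponential family, every such $\Xi$ and every $n\ge1$,*

$$S_n^\Xi\le8\cdot15^d\binom{n+d}d\big(S_1^\Xi\big)^{\lceil d/2\rceil}.$$

The binomial coefficient is the number of types of length $n$ over $d+1$ letters. Thus a regret that is finite for one symbol is at most $d\ln n+O(1)$ for $n$ symbols.

Now let $\mu=Q$ be a pm, so that $q_\vartheta=dQ_\vartheta/dQ$. For $0\le k<n$ define the *trimmed likelihood ratio*

$$L_{n,k}=\sup_{\vartheta\in\Theta}\ \min_{|T|=n-k}\ \prod_{i\in T}q_\vartheta(x_i).$$

For each $\vartheta$, the $k$ largest factors are dropped. Under $Q^n$ we have $\mathsf E L_{n,0}=S_n$.

**Theorem 3.** *There is a constant $C_d$, depending only on $d$, such that $\mathsf E L_{n,k}\le C_d\,n^d$ for every $Q$ whenever $d/2<k<n$. If $k\le d/2<n$, then $\mathsf E L_{n,k}=\infty$ for some $Q$ with bounded support.*

*Remark 2.* In Theorems 2 and 3, no smaller power than $n^d$ works uniformly in the family (Example 3). Theorem 3 yields a single test that attains Hoeffding's optimal error exponent against every member of an arbitrary exponential family (Corollary 3).

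**1.2. Structure of the paper.** Section 2 introduces the Poisson process and collects auxiliary results. Section 3 bounds the maximized likelihood, at every single point, by a mixture of likelihoods. This inequality takes the place of compactness in the proof of Theorem 1 in Section 4. Section 5 develops a notion of type for arbitrary exponential families and proves Theorem 2. Section 6 treats trimming. Examples are in Section 7, and a lemma on counting faces is proved in Appendix A.

**1.3. Previous results.** Formula (1) on compact parameter sets goes back to Rissanen [18], see also Takeuchi and Barron [23]. Its counterpart for the redundancy is due to Clarke and Barron [4]. Xie and Barron [24, 25] removed compactness for the multinomial family. Liang and Barron [16] treated start-up data for location and scale families.

What survives without compactness, with or without conditioning, is discussed as an open question in Grünwald [10, Chapter 11]. Grünwald and Harremoës [12] analysed finiteness for one-dimensional families, and found that $J$ can be infinite while $S_n$ is finite. Harremoës [13] studied when $J(w)$ is finite. We know of no earlier proof of (2) or (3) for general regular families.

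For logistic regression with a fixed design, Chardon, Pathak and Zhivotovskiy [3] bound the Shtarkov sum by $\sum_{j\le d}\binom nj$, using hyperplane arrangements. Theorem 2 is a bound of this kind for independent, identically distributed observations on arbitrary alphabets. Grünwald, Hao and Balsubramani [11] give multivariate Chernoff bounds containing a minimax regret term, which they evaluate asymptotically under regularity conditions. Theorem 3 has no such unknown term.

Our starting point is the treatment of boundary behaviour by Csiszár and Matúš [7]. They observe in [7, Subsection 8.2] that, on the moment curve, the likelihood of $n\le d/2$ observations from a continuous distribution is unbounded. Theorem 3 shows that $d/2$ is the exact threshold for all families.

Several ideas in the proofs come from elsewhere. The Poisson process is the one behind Gumbel-max sampling [17]. Counting vertices by a change of variables is standard in stochastic geometry [20]. Step 2 in Section 3 uses the argument of the sampling lemma of Gärtner and Welzl [9]. Classifying samples by their active constraints is familiar from scenario optimization [2]. Lemma 2(i) adapts Seidel's proof of the asymptotic upper bound theorem [21].

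## 2. Auxiliary results

The *convex core* $cc(\mu)$ is the intersection of the convex Borel sets of full $\mu$-measure. Its closure is $cs(\mu)$, and $\Lambda^*$ is finite on it [7, Section 2 and Proposition 1].

The function $\Lambda$ is lower semicontinuous, and it is strictly convex on $\Theta$. For regular families we also use the following standard facts [1]. The matrix $I(\vartheta)$ is the covariance matrix of $Q_\vartheta$ and is positive definite. The gradient $\nabla\Lambda$ is a diffeomorphism of $\Theta$ onto $M$, whose inverse we denote by $b\mapsto\vartheta_b$. For $a\in M$, the sets $\{\vartheta:\Lambda(\vartheta)-\langle\vartheta,a\rangle\le R\}$ are compact.

If $Z_0,\dots,Z_d$ are i.i.d. with covariance matrix $\Sigma$, then expanding the determinant of the vectors $(1,Z_i)$ gives

$$\mathsf E\det(Z_1-Z_0,\dots,Z_d-Z_0)^2=(d+1)!\det\Sigma.\tag{4}$$

**Lemma 1.** *Assume the hypotheses of Theorem 1. Let $A\subset M$ be compact, and let $K\subset\Theta$ be compact with all $\vartheta_b$, $b\in A$, in its interior. Then, uniformly in $b\in A$,*

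$$\int_Kw(\vartheta)q_\vartheta(b)^n\sqrt{\det I(\vartheta)}\,d\vartheta=(1+o(1))\,(2\pi/n)^{d/2}\sup_{\vartheta\in\Theta} w(\vartheta)q_\vartheta(b)^n .$$

*Proof.* The function $\vartheta\mapsto\ln q_\vartheta(b)$ is smooth and strictly concave. Its maximum $\Lambda^*(b)$ is attained at $\vartheta_b$, with Hessian $-I(\vartheta_b)$. By Laplace's method, the left side is $(1+o(1))(2\pi/n)^{d/2}w(\vartheta_b)e^{n\Lambda^*(b)}$, uniformly on $A$. Since $\nabla\Lambda^*(b)=\vartheta_b$, the logarithm of the supremum is

$$(n+m)\Lambda^*\Big(b+\frac m{n+m}(a-b)\Big)=n\Lambda^*(b)+\ln w(\vartheta_b)+O(1/n),$$

again uniformly on $A$. □

On $\mathbb R^d\times\mathbb R$ consider the measure

$$\nu(dx,du)=\mu(dx)\,e^u\,du .$$

The open half-space below the graph of $x\mapsto\langle\vartheta,x\rangle+s$ has $\nu$-measure $e^{s+\Lambda(\vartheta)}$.

A set of points $(x_i,u_i)$ is *generic* if any finitely many of them that lie on the graph of one affine function have affinely independent $x_i$, and likewise with "linear" in place of "affine". For dependent $x_1,\dots,x_j$, the vectors $(f(x_i))_{i\le j}$ fill only a proper subspace of $\mathbb R^j$. Hence $\nu^j$-almost every tuple is generic.

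For a Poisson process $\Pi$ with $\sigma$-finite nonatomic intensity $\eta$, and for $F\ge0$, the Mecke formula [15, Chapter 4] states that

$$\mathsf E\sum_{p_1,\dots,p_j\in\Pi\ \text{distinct}}F\big(p_1,\dots,p_j;\Pi\setminus\{p_1,\dots,p_j\}\big)=\int\mathsf EF(p_1,\dots,p_j;\Pi)\,d\eta^j.\tag{5}$$

In particular, $\Pi$ is almost surely (a.s.) generic if $\eta\ll\nu$.

A *face* of a finite generic set $P$ is a subset lying on the graph of an affine function that has no point of $P$ strictly below it. Let $\phi_j$ be the number of faces with $j$ elements, with $\phi_0=1$. Put $\ell=\lceil d/2\rceil$.

**Lemma 2.** *(i) $\sum_j\phi_j\le2^{d+2}\sum_{j\le\ell}\phi_j$.*

*(ii) Let $d$ be odd, and let $P$ consist of $N$ i.i.d. points $(x,u)$, where $u$ has a density and is independent of $x$. Then $\mathsf E\phi_\ell\le C_dN^{d/2}$.*

The proof is in Appendix A. Throughout, $C_d$ denotes constants that depend only on $d$.

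## 3. Maximized likelihood and mixtures

For $X_1,\dots,X_d$ i.i.d. from $Q_\vartheta$, put

$$V(\vartheta,x)=\mathsf E_\vartheta\,|\det(X_1-x,\dots,X_d-x)| .$$

**Theorem 4.** *Let $\mathcal E$ be regular, $a\in M$ and $\gamma\ge0$. Then for every $x\in\mathbb R^d$,*

$$\sup_{\vartheta\in\Theta}q_\vartheta(a)^\gamma q_\vartheta(x)\le\binom{d+\gamma}d\int_\Theta q_\vartheta(a)^\gamma q_\vartheta(x)\,V(\vartheta,x)\,d\vartheta.\tag{6}$$

*Proof.* Translating $\mu$, $a$ and $x$ by the same vector changes neither side, so assume $x=0$. Fix $\vartheta_0\in\Theta$ and $\lambda>0$, and let $\Pi$ be a Poisson process with intensity $\lambda\nu$. Define

$$H_\vartheta=\{(y,u):u<\langle\vartheta,y\rangle\},\qquad t(\vartheta)=\lambda\nu(H_\vartheta)=\lambda e^{\Lambda(\vartheta)},$$

$$C=\{\vartheta\in\mathbb R^d:\langle\vartheta,y\rangle\le u\ \text{ for all }(y,u)\in\Pi\}.$$

The random set $C$ is closed and convex, and it contains a given $\vartheta$ with probability $e^{-t(\vartheta)}$. A point $(y,u)\in\Pi$ is *active* at $\vartheta$ if $u=\langle\vartheta,y\rangle$. As $\Pi$ is generic, at most $d$ points are active at any $\vartheta$, and their $y$'s are linearly independent. Call $\vartheta\in C\cap\Theta$ a *vertex* if $d$ points are active at it.

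*Step 1: counting vertices.* Apply (5) with $j=d$. For linearly independent $y_1,\dots,y_d$, substitute $u_i=\langle\vartheta,y_i\rangle$, which has Jacobian $|\det(y_1,\dots,y_d)|$. For Borel $\varphi\ge0$ this gives

$$\begin{aligned}\mathsf E\sum_{\text{vertices }\vartheta}\varphi(\vartheta)&=\frac{\lambda^d}{d!}\int_\Theta\varphi(\vartheta)\,e^{-t(\vartheta)}\int|\det(y_1,\dots,y_d)|\prod_{i=1}^d e^{\langle\vartheta,y_i\rangle}\,d\mu^d\,d\vartheta\\&=\frac1{d!}\int_\Theta\varphi(\vartheta)\,t(\vartheta)^de^{-t(\vartheta)}\,V(\vartheta,0)\,d\vartheta.\end{aligned}\tag{7}$$

*Step 2: if $\vartheta_0\in C$, then a.s. some vertex $\vartheta$ has $\langle\vartheta,a\rangle\ge\langle\vartheta_0,a\rangle$.* Throughout this step we condition on $\vartheta_0\in C$. Then $\Pi$ is a Poisson process with intensity $\lambda\nu$ restricted to the complement of $H_{\vartheta_0}$.

For large integers $R$, the compact convex set

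$$K_R=\{\vartheta:\Lambda(\vartheta)-\langle\vartheta,a\rangle\le R\}\subset\Theta$$

contains $\vartheta_0$. Let $\vartheta^R=\vartheta^R(\Pi)$ be the point of $C\cap K_R$ at which the vector $(\langle\vartheta,a\rangle,\vartheta_1,\dots,\vartheta_d)$ is lexicographically largest. It is an extreme point of $C\cap K_R$, and $\langle\vartheta^R,a\rangle\ge\langle\vartheta_0,a\rangle$.

Deleting a point $p\in\Pi$ that is not active at $\vartheta^R$ leaves $\vartheta^R$ unchanged. Indeed, suppose the deletion admitted a lexicographically larger parameter. Then the points of the segment from $\vartheta^R$ towards it that are close to $\vartheta^R$ would be larger too, and they would satisfy the constraint of $p$.

Consequently, only active points $p$ can lie in $H_{\vartheta^R(\Pi\setminus\{p\})}$. By (5) with $j=1$,

$$\mathsf E\,\lambda\nu\big(H_{\vartheta^R}\setminus H_{\vartheta_0}\big)=\mathsf E\,\#\{p\in\Pi:p\in H_{\vartheta^R(\Pi\setminus\{p\})}\}\le d .$$

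Hence $\mathsf E\,t(\vartheta^R)\le t(\vartheta_0)+d$ for all $R$.

Since $\Theta$ is open, $\Lambda(\vartheta)-\langle\vartheta,a\rangle=R$ on the boundary of $K_R$. If $\vartheta^R$ lies on that boundary, then

$$t(\vartheta^R)=\lambda e^{R+\langle\vartheta^R,a\rangle}\ge\lambda e^{R+\langle\vartheta_0,a\rangle}.$$

By Markov's inequality, the probability of this event tends to $0$ as $R\to\infty$. So a.s. some $\vartheta^R$ is interior to $K_R$.

It remains to check that such a $\vartheta^R$ is a vertex. For a polytope $\Xi\subset\Theta$, the union of the sets $\{u\le\langle\vartheta,y\rangle\}$ over $\vartheta\in\Xi$ equals their union over the extreme points of $\Xi$, so it has finite $\nu$-measure. Therefore a.s. every point of $\Theta$ has a neighbourhood on which all but finitely many constraints hold strictly. If fewer than $d$ points were active at $\vartheta^R$, there would be a vector $v\ne0$ orthogonal to their $y$'s. Then $\vartheta^R\pm\varepsilon v\in C\cap K_R$ for small $\varepsilon$, contradicting extremality.

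*Step 3.* By Step 2 and (7) with $\varphi(\vartheta)=e^{\gamma\langle\vartheta,a\rangle}$,

$$e^{\gamma\langle\vartheta_0,a\rangle}e^{-t(\vartheta_0)}\le\frac1{d!}\int_\Theta e^{\gamma\langle\vartheta,a\rangle}\,t(\vartheta)^de^{-t(\vartheta)}\,V(\vartheta,0)\,d\vartheta .$$

Multiply by $\lambda^\gamma$ and integrate over $\lambda>0$. We have

$$\int_0^\infty\lambda^\gamma\, t(\vartheta)^je^{-t(\vartheta)}\,d\lambda=\Gamma(j+1+\gamma)\,e^{-(1+\gamma)\Lambda(\vartheta)},\qquad e^{\gamma\langle\vartheta,a\rangle-(1+\gamma)\Lambda(\vartheta)}=q_\vartheta(a)^\gamma q_\vartheta(0).$$

So the result is (6) with $\vartheta_0$ on the left. As $\vartheta_0$ was arbitrary, the theorem follows. □

*Remark 3.* For $\gamma=0$, (6) can hold with equality. If $\mu$ sits on the $d+1$ vertices of a simplex and $x$ is one of them, both sides equal $1/\mu\{x\}$.

## 4. Regret and redundancy of regular families

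For a Borel set $A\subseteq\mathbb R^d$, let $S_n(w;A)$ be the part of the integral $S_n(w)$ taken over the samples whose mean $\bar x$ lies in $A$.

*Proof of Theorem 1.* The family based on the convolution power $\mu^{*n}$ is regular, with $n\Lambda$ in place of $\Lambda$. Its members are the laws of $X_1+\dots+X_n$ under $Q_\vartheta^n$. Apply Theorem 4 to this family, with $\gamma=m/n$ and with $na$ in place of $a$. Then integrate over $x\in nA$ with respect to $\mu^{*n}$. If $Z_0,\dots,Z_d$ are independent copies of $X_1+\dots+X_n$, we obtain

$$S_n(w;A)\le\binom{d+m/n}d\int_\Theta w(\vartheta)\,\mathsf E_\vartheta\big[|\det(Z_1-Z_0,\dots,Z_d-Z_0)|\,1_A(Z_0/n)\big]\,d\vartheta .$$

The Cauchy–Schwarz inequality and (4) with $\Sigma=nI(\vartheta)$ give

$$S_n(w;A)\le\binom{d+m/n}d\sqrt{(d+1)!}\;n^{d/2}\int_\Theta w\sqrt{\det I}\,\sqrt{Q_\vartheta^n\{\bar x\in A\}}\,d\vartheta.\tag{8}$$

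For $A=\mathbb R^d$ this is (2).

Now let $A$ and $K$ be as in Lemma 1, and put $\Theta_A=\{\vartheta:\nabla\Lambda(\vartheta)\in\operatorname{int}A\}$. Set $b=\bar x$ in that lemma and integrate over $\{\bar x\in A\}$ with respect to $\mu^n$. This yields

$$(1+o(1))\,(2\pi/n)^{d/2}S_n(w;A)=\int_Kw\sqrt{\det I}\;Q_\vartheta^n\{\bar x\in A\}\,d\vartheta.\tag{9}$$

By the law of large numbers, $Q^n_\vartheta\{\bar x\in A\}\to1$ on $\Theta_A$. So the right side of (9) has lower limit at least $\int_{\Theta_A}w\sqrt{\det I}$, and it never exceeds $J(w)$. As $A$ runs through a compact exhaustion of $M$, the sets $\Theta_A$ exhaust $\Theta$. This proves that the lower limit in (3) is at least $J(w)$, which settles the case $J(w)=\infty$.

If $J(w)<\infty$, apply (8) to the complement $A^c$. Dominated convergence gives

$$\limsup_{n\to\infty}n^{-d/2}S_n(w;A^c)\le\sqrt{(d+1)!}\int_{\Theta\setminus\Theta_A}w\sqrt{\det I}\,d\vartheta.\tag{10}$$

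The right side is arbitrarily small for large $A$. Together with (9), this proves (3). □

**Corollary 1.** *For a regular family, $S_n$ is finite (for one, equivalently for every, $n$) if and only if $cc(\mu)$ is a polytope. In particular, Jeffreys' prior of a regular family can be proper only if $cc(\mu)$ is a polytope.*

*Proof.* Clearly $S_1\le S_n\le S_1^n$ and $S_1=\int e^{\Lambda^*}d\mu$. If $cc(\mu)$ is a polytope, it equals $cs(\mu)$. The convex function $\Lambda^*$ is finite at its vertices, hence bounded above on it, and $S_1<\infty$.

Conversely, let $\rho=e^{\Lambda^*}\mu$ be a finite measure, and note that $Q_\vartheta\le\rho$ for all $\vartheta$. Suppose that some $\langle v,\cdot\rangle$ is unbounded above on $cs(\mu)$. Let $t$ increase to $t^*=\sup\{t:tv\in\Theta\}$. For every $c$ we have $\Lambda(tv)-tc\to\infty$: by regularity if $t^*<\infty$, and by unboundedness otherwise. Hence $Q_{tv}\{\langle v,x\rangle>c\}\to1$. So $\rho\{\langle v,x\rangle>c\}\ge1$ for all $c$, which is impossible. Thus $cs(\mu)$ is compact.

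If $z$ is a point of $cs(\mu)$ exposed by $v$, then $Q_{tv}$ converges weakly to the point mass at $z$ as $t\to\infty$. So $\rho\{z\}\ge1$. The exposed points are therefore finite in number and are atoms of $\mu$. They are dense among the extreme points [19, Theorem 18.6], so $cs(\mu)$ is a polytope. Its vertices, being atoms, belong to $cc(\mu)$, whence $cc(\mu)=cs(\mu)$.

The last assertion follows from (2). □

**Corollary 2.** *If $\mathcal E$ is regular and $J<\infty$, the minimax redundancy over the whole family satisfies*

$$\inf_P\sup_{\vartheta\in\Theta}D(Q_\vartheta^n\|P)=\frac d2\ln\frac n{2\pi e}+\ln J+o(1).$$

*Proof.* By [4], this formula holds when $\Theta$, on the left and in $J$, is replaced by a compact convex body in $\Theta$. Exhausting $\Theta$ gives the lower bound.

For the upper bound, take $A$ and $K$ as in Lemma 1, with $K$ convex. Let $P$ have $\mu^n$-density

$$N_n^{-1}\exp\big(n\Lambda^*(\bar x)+\tfrac d2\,1_{A^c}(\bar x)\big).$$

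Given $\varepsilon>0$, by (3) and (10) we can choose $A$ so that $N_n\le(n/2\pi)^{d/2}(J+\varepsilon)$ for large $n$. Put $W_\vartheta=n[\Lambda^*(\bar x)-\ln q_\vartheta(\bar x)]\ge0$. Then

$$D(Q^n_\vartheta\|P)=\ln N_n-\mathsf E_\vartheta\big[W_\vartheta+\tfrac d2\,1_{A^c}(\bar x)\big].$$

It suffices to show that this expectation is at least $d/2-o(1)$, uniformly in $\vartheta$.

For $\vartheta\in K$, the central limit theorem shows that $W_\vartheta$ tends in law to $\chi^2_d/2$ along any convergent sequence of parameters. The claim then follows from Fatou's lemma.

For $\vartheta\notin K$, we have $W_\vartheta\ge cn$ on $\{\bar x\in A\}$, with $c>0$ independent of $\vartheta$. This holds on the boundary of $K$ by compactness, and beyond it by convexity in $\vartheta$. So for large $n$ the bracket is at least $d/2$ everywhere. □

## 5. Types

From now on no regularity is assumed. For a Borel function $h\ge0$ with $\sigma=\int h\,d\mu\in[1,\infty)$, put

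$$T_n(h)=\int\sup_{\vartheta\in\Theta}\prod_{i=1}^n\min\{q_\vartheta(x_i),h(x_i)\}\,d\mu^n,\qquad U=\{(x,u):e^u\le h(x)\}.$$

Note that $\nu(U)=\sigma$.

**Lemma 3.** *Let $\phi_j$ count the faces of a Poisson process whose intensity is the restriction to $U$ of the multiple $d\cdot\nu$ of $\nu$. Then*

$$T_n(h)\le8\,(2e)^d\binom{n+d}d\sum_{j\le\ell}\mathsf E\phi_j .$$

*Proof.* The function $\Lambda$ is continuous along segments in $\Theta$, so the supremum may be taken over the relative interior of $\Theta$. That set is an increasing union of polytopes. By monotone convergence, we may restrict $\vartheta$ to one such polytope $\Xi$.

For a tuple $p$ of points $(x_i,u_i)$, define

$$\tau(p)=\min_{\vartheta\in\Xi}\max_i\,[u_i-\ln q_\vartheta(x_i)].$$

The function being minimized is continuous and strictly convex, so its minimizer $\vartheta(p)$ is unique. No point of $p$ lies above the graph of the affine function $f_p=\ln q_{\vartheta(p)}+\tau(p)$. The open half-space $H_p$ below this graph has $\nu$-measure $e^{\tau(p)}$.

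Call $p$ a *type* if all its points lie on the graph of $f_p$. For any tuple $p$, the points on that graph form a type $b$ with $f_b=f_p$, because dropping inactive terms does not change the solution of a convex problem. The other points of $p$ lie in $H_b$. If $p$ is generic, then $b$ has between $1$ and $d+1$ points.

Let $B_j$ be the set of types in $U^j$ with $\tau\le0$. For each $\vartheta\in\Xi$, the product in $T_n(h)$ equals the integral of $e^{u_1+\dots+u_n}$ over the region

$$e^{u_i}\le\min\{q_\vartheta(x_i),h(x_i)\},\qquad i\le n.$$

In this region $p\in U^n$ and $\tau(p)\le0$. Classifying $p$ by its type, we get

$$T_n(h)\le\nu^n\{p\in U^n:\tau(p)\le0\}\le\sum_{j=1}^{\min(n,d+1)}\binom nj\int_{B_j}e^{(n-j)\tau}\,d\nu^j.\tag{11}$$

Adding $s$ to all $u_i$ preserves types, adds $s$ to $\tau$, and multiplies the density of $\nu^j$ by $e^{js}$. A line in this direction meets $B_j$ either not at all or in a half-line $\{\tau\le s_0\}$ with $s_0\le0$. On such a half-line,

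$$\int_{-\infty}^{s_0}e^{n\tau}\,d\tau\le\frac jn\int_{-\infty}^{s_0}e^{j\tau}\,d\tau .$$

Integrating over the lines turns (11) into

$$T_n(h)\le\sum_{j=1}^{d+1}\binom{n-1}{j-1}\nu^j(B_j).\tag{12}$$

Suppose that $j$ points of the Poisson process form a type $b\in B_j$ and that $H_b$ contains no point of the process. Then these points form a face. Since $\nu(H_b)\le1$, formula (5) gives

$$\mathsf E\phi_j\ge\frac{d^{\,j}}{j!}\,e^{-d}\,\nu^j(B_j)\ge\tfrac12\,e^{-d}\,\nu^j(B_j),\qquad j\le d+1.$$

Insert this into (12), bound each binomial coefficient by $\binom{n+d}d$, and apply Lemma 2(i). □

*Proof of Theorem 2.* We may assume $S_1^\Xi<\infty$. Take $h=\sup_{\vartheta\in\Xi}q_\vartheta$, so that $\sigma=S_1^\Xi\ge1$ and $S_n^\Xi\le T_n(h)$. The number $N$ of Poisson points has mean $d\sigma$. Hence

$$\mathsf E\phi_j\le\mathsf E\binom Nj=\frac{(d\sigma)^j}{j!},\qquad\text{and so}\qquad\sum_{j\le\ell}\mathsf E\phi_j\le e^d\sigma^\ell.\tag{13}$$

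Lemma 3 and $2e^2<15$ complete the proof. □

*Remark 4.* The name "type" is justified by the multinomial family on $d+1$ letters, with $\mu$ the counting measure and $h=1$. In the limit $\Xi\uparrow\Theta$, a type consists of $j$ distinct letters with $\tau=\ln\sum e^{u_i}$, and $\nu^j(B_j)=\binom{d+1}j$. The right side of (12) is then exactly $\binom{n+d}d$, the classical number of types.

## 6. Trimmed likelihood ratios

In this section $\mu=Q$ is a pm.

*Proof of Theorem 3.* We first show that for a constant $y\ge1$,

$$T_n(y)\le C_d\,n^d\,y^{d/2}.\tag{14}$$

For even $d$, this follows from Lemma 3 and (13). Let $d$ be odd. The terms with $j<\ell$ in Lemma 3 are at most $C_d\,y^{\ell-1}$. The set $U=\{u\le\ln y\}$ is a product, so given their number $N$, the Poisson points satisfy the hypothesis of Lemma 2(ii). As $N$ has mean $dy$, we get $\mathsf E\phi_\ell\le C_d\,\mathsf EN^{d/2}\le C_d\,y^{d/2}$. This proves (14).

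Let $k>d/2$. Fix $\vartheta$, and let $z$ be the $k$-th largest of the numbers $q_\vartheta(x_i)$. If $z\le1$, the product of the $n-k$ smallest is at most $1$. Otherwise $2^r<z\le2^{r+1}$ for some integer $r\ge0$. Capping at $2^{r+1}$ then leaves the $n-k$ smallest factors unchanged and keeps the other $k$ above $2^r$. Therefore

$$L_{n,k}\le1+\sum_{r\ge0}2^{-rk}\sup_\vartheta\prod_{i=1}^n\min\{q_\vartheta(x_i),2^{r+1}\}.$$

By (14),

$$\mathsf EL_{n,k}\le1+C_d\,n^d\sum_{r\ge0}2^{-rk+(r+1)d/2}.$$

Since $k-d/2\ge1/2$, the series is bounded in terms of $d$ alone.

For the second assertion, let $Q$ be the law of $(t,t^2,\dots,t^d)$ with $t$ uniform on $[0,1]$. If $d=1$, then $k=0$ and $cc(Q)=(0,1)$, so Corollary 1 applies.

Let $d\ge2$ and $g=\lfloor d/2\rfloor$, so that $k\le g<n$. Below, $c$ and $c'$ are positive constants not depending on $\varepsilon$. For small $\varepsilon$, consider the event that

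$$t_j\in\Big[\frac{2j-1}{2g+1},\frac{2j}{2g+1}\Big]\ \text{ for } j\le g,\qquad |t_i-t_1|\le\varepsilon\ \text{ for } i>g .$$

Its probability is at least $c'\varepsilon^{n-g}$.

On this event put $p(t)=\prod_{j\le g}(t-t_j)^2$. The density proportional to $e^{-p(t)/\varepsilon^2}$ belongs to the family. Its normalizing integral is $O(\varepsilon)$, because $p(t)\ge c\min_j(t-t_j)^2$. Also $p\le\varepsilon^2$ at all sample points. So every factor of the likelihood ratio is at least $c/\varepsilon$, and

$$L_{n,k}\ge(c/\varepsilon)^{n-k}\ge(c/\varepsilon)^{n-g}.$$

Thus $Q^n\{L_{n,k}\ge y\}$ is at least a positive multiple of $1/y$ for large $y$, and $\mathsf EL_{n,k}=\infty$. □

**Corollary 3.** *Let $k=\lfloor d/2\rfloor+1<n$ and $r>0$. Consider the test that rejects $Q$ when $L_{n,k}\ge e^{nr}$. Its error probability under $Q$ is at most $C_d\,n^de^{-nr}$. For every $P\in\mathcal E$ and $0<\alpha<1$, its error probability under $P$ is at most*

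$$\binom nk\exp\frac{n(1-\alpha)r+(n-k)\psi(\alpha)}\alpha,\qquad\psi(\alpha)=\ln\int\Big(\frac{dP}{dQ}\Big)^\alpha dQ .$$

The resulting exponent $\sup_\alpha[-(1-\alpha)r-\psi(\alpha)]/\alpha$ is Hoeffding's. It is the best possible even for a test that knows $P$ [14, 6].

*Proof.* The first bound is Markov's inequality. For the second, let $P=Q_\eta$ and $s=(1-\alpha)/\alpha$. Then $\alpha\eta\in\Theta$, and

$$\int q_{\alpha\eta}^{-s}\,dP=e^{\Lambda(\alpha\eta)/\alpha-\Lambda(\eta)}=e^{\psi(\alpha)/\alpha}.$$

If the test accepts, then $\prod_{i\in T}q_{\alpha\eta}(x_i)^{-s}>e^{-snr}$ for some $T$ with $|T|=n-k$. Apply Markov's inequality to each $T$ and sum. □

## 7. Examples

**Example 1.** Let $\mu$ have a finite support of $N$ points, as in any log-linear model. The family is regular. By (4),

$$\det I(\vartheta)=\sum_B\Delta_B^2\prod_{b\in B}Q_\vartheta\{b\},$$

where $B$ runs over the affinely independent $(d+1)$-subsets of the support and $\Delta_B$ is the determinant of the vectors $(1,b)$, $b\in B$.

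Replacing $Q_\vartheta\{b\}$ by $Q_\vartheta(\{b\}\mid B)$ increases each term. It turns the term into the Fisher determinant of the full multinomial family on $B$. Consequently

$$J\le\binom N{d+1}\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}<\infty .$$

So (1) and Corollary 2 hold for every exponential family on a finite alphabet, with arbitrary real statistics.

**Example 2.** This family is steep, and has $J<\infty$ but $S_1=\infty$. Let $\rho$ be the pm on $\mathbb R$ with density proportional to $e^{-|y|}(1+|y|)^{-3/2}$. Its moment generating function $G(\beta)$ is finite exactly on $[-1,1]$. There $1\le G\le G(1)$, and $G''(\beta)=O((1-|\beta|)^{-3/2})$. On $\mathbb R^2$ let

$$\mu=\sum_{j\ge0}\frac1{j!}\,\delta_j\otimes\big[(1-2^{-j})\delta_0+2^{-j}\rho\big].$$

For $\vartheta=(\ln\lambda,\beta)$ we have

$$e^{\Lambda(\vartheta)}=e^\lambda+(G(\beta)-1)e^{\lambda/2}\ge e^\lambda,\qquad\Theta=\mathbb R\times[-1,1].$$

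The members with $|\beta|=1$ have no mean, so the family is steep.

Under $Q_\vartheta$, the second moments of the two coordinates are at most $G(1)(\lambda+\lambda^2)$ and $G''(\beta)e^{-\lambda/2}$. Their product bounds $\det I(\vartheta)$. Hence

$$J\le\text{const}\cdot\int_{-1}^1(1-|\beta|)^{-3/4}\,d\beta\int_0^\infty\sqrt{\lambda+\lambda^2}\;e^{-\lambda/4}\,\frac{d\lambda}\lambda<\infty .$$

On the other hand, the line $\beta=0$ gives $S_1\ge\sum_j\sup_\lambda e^{-\lambda}\lambda^j/j!=\infty$.

**Example 3.** For each $n$ we construct a family with

$$S_1\le4^d,\qquad S_n\ge(n/3)^d,\qquad\mathsf EL_{n,k}\ge2^{-dk}(n/3)^d .$$

First let $d=1$. Let $Q$ give mass $1/2$ to $0$ and mass $1/(2n)$ to each of $R,R^2,\dots,R^n$, where $R$ is large.

For $j<n$, the point $R^j$ is a convex combination of $0$ and $R^{j+1}$, with weight $1/R$ on the latter. Since $\Lambda^*(x)\le-\ln Q\{x\}$, convexity gives $e^{\Lambda^*(R^j)}\le2n^{1/R}\le4$. These points contribute at most $2$ to $S_1$, and the two endpoints contribute $1$ each. So $S_1\le4$.

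As $R\to\infty$, the member with parameter $-R^{-j-1/2}$ approaches $Q$ conditioned on $[0,R^j]$, a set of measure $F_j=(n+j)/(2n)$. Classifying samples by their largest point gives

$$\liminf_{R\to\infty}S_n\ge\sum_{j=1}^n\frac{F_j^n-F_{j-1}^n}{F_j^n}\ge n(1-e^{-1/2})>\frac n3 .$$

For general $d$, take the $d$-fold product, under which Shtarkov sums multiply. The limiting densities just used are at most $2^d$, so trimming $k$ factors loses at most a factor $2^{dk}$.

## Appendix A

*Proof of Lemma 2.* (i) We may assume $P\ne\emptyset$. The faces of $P$ project onto the simplices of a regular triangulation of the convex hull of the $x$-coordinates [8, Chapter 2]. So for each maximal face $F$, the vectors $(1,x)$, $(x,u)\in F$, form a basis of one and the same space $W$, of dimension at most $d+1$. The cones spanned by these bases have disjoint interiors in $W$.

Choose $v\in W$ with nonzero coordinates in all these bases. Split each maximal face $F$ into $F^+$ and $F^-$ according to the signs of the coordinates of $v$. For small $\varepsilon>0$, the vector

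$$\varepsilon v+\sum_{(x,u)\in F^-}(1,x)$$

is interior to the cone of $F$. Hence $F^-$ determines $F$. Using $-v$ instead, $F^+$ also determines $F$.

One of the faces $F^+$, $F^-$ has at most $\lfloor(d+1)/2\rfloor=\ell$ elements. So there are at most $2\sum_{j\le\ell}\phi_j$ maximal faces. Each of them has at most $2^{d+1}$ subsets.

(ii) Here $\ell=(d+1)/2$. We use the theorem of Clarkson and Shor [5]: among $L$ points in $\mathbb R^d$, at most $C_dL^{\lfloor d/2\rfloor}=C_dL^{\ell-1}$ subsets of size $\ell$ can be strictly separated from the rest by a hyperplane. Strict separation survives small perturbations, so general position is not needed.

Number the points so that $u_1<\dots<u_N$. Then $x_1,\dots,x_N$ are still i.i.d. Let $T$ be a set of $\ell$ indices whose least element is $r+1$. If $T$ is a face, with affine function $f$, then

$$f(x_i)\ge u_{r+1}\ \text{ for } i\in T,\qquad f(x_i)\le u_i<u_{r+1}\ \text{ for } i\le r .$$

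So the points $x_i$, $i\in T$, are strictly separated from $x_1,\dots,x_r$. By exchangeability of these $L=r+\ell$ points, this has probability at most

$$C_dL^{\ell-1}\Big/\binom L\ell\le\frac{C_d}{r+1}.$$

For each $r$ there are at most $N^{\ell-1}$ sets $T$. Summing over $r$ gives $\mathsf E\phi_\ell\le C_dN^{\ell-1}(1+\ln N)\le C_dN^{d/2}$. □
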